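# Nearly Optimal Supports for a Growing Sandpile Are Drainage Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of reshaping a rigid support so that granular material poured on it does not accumulate. The state obeys Prigozhin's quasi-variational inequality with its discontinuous gradient constraint. For material falling on the whole of a planar domain, we find the exact asymptotics of the best objective value available to supports of Dirichlet norm at most $R$. The constant is the value of a geometric problem: cut channels of zero width that drain the reference surface, minimizing the integral of their squared depth with respect to length. Nearly optimal supports concentrate on solutions of this problem. Over gently sloping ground the channels are dense. If excavation down to the base level is allowed, then for almost every feasible angle of repose the channels deeper than $t$ have length $t^{-1+o(1)}$ there.

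## 1. Introduction

A cohesionless material slides off the steep parts of a surface and piles up on the others. Antil, Arndt, Mordukhovich, Nguyen and Rautenberg [3] proposed to *design the surface* so that little material stays on it. We ask *how rough* a support must be to perform well in their problem, and *what the best supports of a given roughness look like*.

The control is a support $y_0\in H_0^1(\Omega)$. The objective is the accumulated material plus $\frac\sigma2\int(y_0-g)^2$, where $g$ is a reference surface. A narrow groove is almost free for this objective, but it has a large gradient. We therefore study the optimal value $V(R)$ under the bound $\int|\nabla y_0|^2\le R^2$. When material falls everywhere and accumulation is penalized everywhere, we prove that

$$\lim_{R\to\infty}R^2V(R)=\frac\sigma2\,m^2,\qquad m=\min_z\int_\Omega(g-z)^2\,d\mathcal H^1 .$$

Here $z\le g$ ranges over admissible lower semicontinuous surfaces on which every point has a sufficiently steep descent to $\partial\Omega$. Thus *length* replaces area in the control cost, and the source and the time horizon disappear. We also identify the limits of nearly optimal supports and determine the *drainage density exponent* of the limiting networks.

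The state constraint is neither smoothed nor discretized, and no general solvability theory for it is needed. Our lower estimate holds for every solution, and our upper estimate uses supports whose unique solution is explicit.

Section 2 states the control problem, and Section 3 introduces the network problem. Section 4 proves the lower estimate. Section 5 constructs matching supports and derives the asymptotics. Section 6 treats the geometry of optimal networks, and Section 7 lists what remains open.

## 2. Problem Formulation

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, and let $\alpha>0$ be the tangent of the angle of repose. Let $p\in[2,\infty]$ have conjugate exponent $q$. The Euclidean norm $|\cdot|$ satisfies $|x|\le|x|_q\le\sqrt2|x|$ and $|x|\le\sqrt2|x|_p$. We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $d$ for the $|\cdot|_q$-distance to $\mathbb R^2\setminus\Omega$. Functions in $H^1_0(\Omega)$ are extended by zero. For $y\ge y_0$, put

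$$M_p(y,y_0):=\begin{cases}\alpha&\text{where }y>y_0,\\ \max(\alpha,|\nabla y_0|_p)&\text{where }y=y_0,\end{cases}$$

$$\mathcal K^p(y,y_0):=\{v\in H^1_0(\Omega)\mid|\nabla v|_p\le M_p(y,y_0)\text{ a.e.}\}.$$

**Problem** $(\mathbf{QVI}(y_0))$. Find $y\in L^2(0,T;H_0^1(\Omega))$ with $\partial_ty\in L^2(0,T;H^{-1}(\Omega))$ and $y(0)=y_0$ such that, at almost every time, $y\ge y_0$, $y\in\mathcal K^p(y,y_0)$, and

$$\langle\partial_ty-f,v-y\rangle\ge0\quad\text{for all }v\in\mathcal K^p(y,y_0).$$

The model is due to Prigozhin [13], who solved it for supports without steep slopes. For steep supports and regularized $M_p$, see [5, 14]. Control of the source is studied in [4]. The following control problem is that of [3], with protected region $\Omega_0=\Omega$.

**Problem** $(\mathbb P)$. Given $\sigma>0$, minimize

$$J(y,y_0):=\int_0^T\!\!\int_\Omega(y-y_0)+\frac\sigma2\|y_0-g\|^2$$

over $y_0\in\mathcal A:=\{v\in H_0^1(\Omega)\mid g+\lambda_0\le v\le g+\lambda_1\}$ and solutions $y$ of $\mathbf{QVI}(y_0)$.

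Our standing assumptions are:

- $f\in L^2(\Omega)$ is positive a.e.;
- $g,\lambda_0,\lambda_1$ are $L$-Lipschitz on $\mathbb R^2$ and vanish outside $\Omega$;
- $\lambda_0\le0$, and $\lambda_1\ge\kappa d$ for some $\kappa>0$.

With $\inf\emptyset=\infty$, define

$$V(R):=\inf\{J(y,y_0)\mid (y,y_0)\text{ is feasible for }(\mathbb P),\ \|\nabla y_0\|\le R\}.$$

The theorems of [3] concern discretized versions of $(\mathbb P)$. We know of no earlier result on the decay of $V$.

Our proofs use only the relations $\alpha\le M_p(y,y_0)\le M_p(y_0,y_0)=\max(\alpha,|\nabla y_0|_p)$. They therefore also cover the regularizations that interpolate between these two bounds.

## 3. The Network Problem

A *surface* is a bounded, lower semicontinuous (l.s.c.) function $z\ge0$ on $\mathbb R^2$ that vanishes outside $\Omega$. A *path* is a map $\gamma:[0,\ell]\to\overline\Omega$ that is 1-Lipschitz for $|\cdot|_q$. It is an *exit path from $x$* if $\gamma(0)=x$ and $\gamma(\ell)\in\partial\Omega$. Paths of bounded duration subconverge uniformly, and upper bounds for a surface along them pass to the limit. We call this *path compactness*.

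**Definition 1 (drained surfaces).** A surface $z$ is *drained* if every $x\in\Omega$ has an exit path with

$$z(\gamma(s))\le z(x)-\alpha s\qquad(0\le s\le\ell).\tag{3.1}$$

In that case $\alpha d(x)\le\alpha\ell\le z(x)$.

**Problem** $(\mathbb P_{\rm net})$. Minimize $E(z):=\int_\Omega(g-z)^2\,d\mathcal H^1$ over drained surfaces with $g+\lambda_0\le z\le g$.

Let $m\in[0,\infty]$ be the infimum. For feasible $z$, the *depth* $D:=g-z$ is upper semicontinuous (u.s.c.), the sets $\Sigma_t:=\{D\ge t\}$ are compact for $t>0$, and

$$E(z)=\int_0^\infty2t\,\mathcal H^1(\Sigma_t)\,dt.$$

In the optimal channel networks of hydrology and branched transport [15], the cost of a channel depends on its discharge. Here it depends on the lengths and heights of the upstream paths. Rivers on a *given* relief are described by a related QVI in [6].

Our passage from area to length uses the Modica–Mortola device and the exponential profile of Ambrosio and Tortorelli [2]. The closest limit theorems known to us concern phase fields and perimeters under an imposed connectedness condition [7, 8]. Here connectedness must be extracted from the evolution.

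We use three standard facts.

- **(F1)** A planar continuum $K$ of finite length is a countable union of rectifiable arcs up to an $\mathcal H^1$-null set, and $\mathcal H^1(K)\ge\operatorname{diam}K$ [9, §3.2]. Its $r$-neighborhood has area at most $2r\mathcal H^1(K)+\pi r^2$ [12].
- **(F2)** A set of finite length meets almost every line of a given direction in a finite set.
- **(F3)** If $\mu$ is a Radon measure and $\limsup_{r\to0}\mu(\overline B_r(x))/(2r)\ge c$ on a Borel set $A$, then $\mu\ge c\,\mathcal H^1|_A$ [1, Theorem 2.56].

**Lemma 1 (basic constructions).**

(a) *Let $z$ be a surface with $g+\lambda_0\le z\le g$. Suppose that a dense set of points $x\in\Omega$ have exit paths with $z(\gamma(s))\le g(x)-\alpha s$. Then $m\le E(z)$.*

(b) *Let $z$ be feasible, let $t,\tau>0$, and let $\mathcal H^1(\Sigma_t)<\infty$. Then $\Sigma_{t+\tau}$ is covered by at most $L\mathcal H^1(\Sigma_t)/\tau$ connected components of $\Sigma_t$. In particular, $E(z)=0$ only if $z=g$.*

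(c) *Let $Q\subset\Omega$ be a closed square with center $x_Q$ and side $r_Q$. There is a u.s.c. function $D_Q$, vanishing off $Q$, with*

$$0\le D_Q\le(L+\alpha)r_Q,\qquad\int D_Q^2\,d\mathcal H^1\le4(L+\alpha)^2r_Q^3,$$

*and with the following property. Every $x$ in a dense subset of $Q$ is joined to $x_Q$ by a path along which $(g-D_Q)(\gamma(s))\le g(x)-\alpha s$, and at whose end $g(x)-\alpha s\ge g(x_Q)-(L+\alpha)r_Q$.*

**Proof.** (a) Use the minimax formula familiar from eikonal obstacle problems (cf. [10]),

$$\hat z(x):=\inf_\gamma\sup_s\big(z(\gamma(s))+\alpha s\big),$$

where $\gamma$ ranges over exit paths from $x$. By path compactness, $\hat z$ is l.s.c. and finite infima are attained. Hence $z\le\hat z\le g$ everywhere. The tails of an optimal path give (3.1) for $\hat z$, so $m\le E(\hat z)\le E(z)$.

(b) Along a path (3.1) from $x\in\Sigma_{t+\tau}$ we have $D(\gamma(s))\ge D(x)-L|\gamma(s)-x|$, and $D$ vanishes at the endpoint. So the component of $\Sigma_t$ containing $x$ has diameter, and hence length, at least $\tau/L$.

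(c) For $k\ge1$, join the center of each of the $4^k$ dyadic subsquares of generation $k$ to the center of its parent. Each such segment has $|\cdot|_q$-length at most $2^{-k}r_Q$. Assign it the depth $2^{1-k}(L+\alpha)r_Q$, and let $D_Q$ be the largest assigned depth at each point. Summing over $k$ gives the integral bound.

A path from a dyadic center toward $x_Q$ leaves its segment of generation $k$ by time $2^{1-k}r_Q$. The remaining claims follow from $g(\gamma(s))-g(x)+\alpha s\le(L+\alpha)s$. △

For $0<\delta\le\frac12$, subdividing a Whitney decomposition gives a family $\mathcal W_\delta$ of nonoverlapping squares covering $\Omega$, with $c\delta d(x_Q)\le r_Q\le\delta d(x_Q)$ for an absolute constant $c>0$. Thus

$$\sum_{Q\in\mathcal W_\delta}d(x_Q)^2\le C\delta^{-2}.\tag{3.2}$$

Consequently, if each $Q$ carries a nonnegative u.s.c. function bounded by $Cd(x_Q)$, then the supremum of these functions is u.s.c.

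**Theorem 1 (networks of finite cost).** *Suppose that some feasible $\underline z$ satisfies $\underline z\le g-\kappa'd$ with $\kappa'>0$. Then $m<\infty$. In particular, if $\lambda_0\le-g$ and $\alpha_*:=\inf_\Omega g/d$, then $m<\infty$ for $\alpha<\alpha_*$ and $m=\infty$ for $\alpha>\alpha_*$.*

**Proof.** Fix $\delta\le\frac12$ with $(L+\alpha)\delta\le\kappa'/2$, so that $D_Q\le\kappa'd$ for $Q\in\mathcal W_\delta$. Let $\Gamma_Q$ be the image of a path (3.1) for $\underline z$ from $x_Q$. Both its length and the values of $g$ on it are at most $Cd(x_Q)$. Put

$$z:=g-\sup_Q\max\{D_Q,(g-\underline z)1_{\Gamma_Q}\}.$$

This is a surface with $\underline z\le z\le g$ and $E(z)\le C\sum d(x_Q)^3<\infty$. The paths of Lemma 1(c) reach $x_Q$ with $g(x)-\alpha s\ge\underline z(x_Q)$, so they can continue along $\Gamma_Q$. Lemma 1(a) now applies.

For the last assertion, take $\underline z=\alpha d$ and recall that every drained surface dominates $\alpha d$. △

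**Example (a crater).** Let $p=2$, let $\Omega$ be the unit disc, and let $\lambda_0=-g$. Suppose $g(x)=G(|x|)$, where $G(0)\ge\alpha$, $G'\ge\alpha$ on $(0,r_0)$, and $G'\le-\alpha$ on $(r_0,1)$. Then

$$m=\int_0^1\big[(G(r)-G(0)+\alpha r)^+\big]^2dr.$$

Indeed, the exit path from the origin meets the circle of radius $r$ at a time $s\ge r$, which gives the lower bound. For the upper bound, lower $g$ to $\min(g,G(0)-\alpha r)$ along one radius and apply Lemma 1(a).

## 4. From Small Accumulation to Channels

**Theorem 2 (compactness and lower estimate).** *Let $(y_n,y_0^n)$ be feasible for $(\mathbb P)$, with $J(y_n,y_0^n)\to0$ and $\sup_n\|y_0^n-g\|\,\|\nabla y_0^n\|<\infty$. Then, along a subsequence, the measures $|y_0^n-g|\,|\nabla y_0^n|\,dx$ converge weakly on $\overline\Omega$ to a measure $\mu$ with*

$$\mu\ge(g-z)^2\,\mathcal H^1$$

*for some $z$ feasible for $(\mathbb P_{\rm net})$.*

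**Proof.** We first fill each support with as much material as it can hold, and then pass to the limit in the filled profiles.

**Step 1:** *The saturated profile.* For $y_0\in\mathcal A$, let $\mathcal S$ consist of all $v\in H_0^1(\Omega)$ with $v\ge y_0$ and $|\nabla v|_p\le\alpha$ a.e. on $\{v>y_0\}$. This class contains $\max(y_0,\alpha d)$ and is closed under maxima. Its members satisfy $|\nabla v|\le|\nabla y_0|+\sqrt2\alpha$.

It is also closed under increasing limits $v_k\uparrow v$, because the gradient bound passes to the weak limit on each set $\{v_j>y_0\}$. Maximizing $\int v$ therefore yields a greatest element $\Phi\ge0$.

With $C_0:=2L+\alpha$ we have $y_0\le C_0d$. Hence $|\nabla\max(\Phi,C_0d)|_p\le C_0$, which gives $\Phi\le C_0d$.

Maximality implies a comparison principle. If $\omega\subset\Omega$ is open and $|\nabla\phi|_p\le\alpha$, then

$$(\phi-\Phi)^+1_\omega\in H_0^1(\Omega)\quad\Longrightarrow\quad\Phi\ge\phi\ \text{ a.e. in }\omega,\tag{4.1}$$

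since $\Phi+(\phi-\Phi)^+1_\omega\in\mathcal S$.

**Step 2:** *The saturated profiles $\Phi_n$ of $y_0^n$ tend to $g$ in measure.* Let $y$ solve $\mathbf{QVI}(y_0)$ and put $\psi:=(\Phi-y)^+$. The function $y+\psi$ is an admissible test function, because $|\nabla\Phi|_p\le\alpha$ on $\{\Phi>y\}$. The chain rule gives $\frac{d}{dt}\frac12\|\psi\|^2\le-\int f\psi$.

Moreover, $0\le\psi(0)-\psi(t)\le y(t)-y_0$, and $\psi(0)\le C$ uniformly on $\mathcal A$. Hence

$$\int_0^t\!\!\int_\Omega f\psi\le\frac12\int_\Omega\big(\psi(0)^2-\psi(t)^2\big)\le C\int_\Omega(y(t)-y_0).$$

Integration over $t\in(T/2,T)$ gives $\int_0^{T/2}\!\int f\psi\le CJ(y,y_0)$.

Since $f>0$ a.e., both $\psi_n$ and $y_n-y_0^n$ tend to zero in measure on $(0,T/2)\times\Omega$. The claim follows from $0\le\Phi_n-y_0^n\le\psi_n+y_n-y_0^n$ and $\|y_0^n-g\|\to0$.

**Step 3:** *The limiting surface.* Pass to a subsequence along which $\mu$ exists and $i(B):=\lim_n\operatorname{ess\,inf}_B\Phi_n$ exists for every open disc $B$ with rational center and radius. The function $z(x):=\sup_{B\ni x}i(B)$ is l.s.c. Its definition gives two properties.

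- **(A)** If $z>\zeta$ on a compact set, for a constant $\zeta$, then $\Phi_n\ge\zeta$ a.e. in a fixed neighborhood of that set for large $n$.
- **(B)** If $\phi$ is continuous and $\Phi_n\ge\phi$ a.e. in an open set for infinitely many $n$, then $z\ge\phi$ there.

By (B) and Step 2, $\max(0,g+\lambda_0)\le z\le g$. So $z$ is a surface. We claim that

$$\min_{|x'-x|_q=r}z(x')\le z(x)-\alpha r\qquad(0<r<d(x)).\tag{4.2}$$

Otherwise choose $\zeta$ strictly between the two sides and put $\phi:=\zeta+\alpha(r-|\cdot-x|_q)$. By (A), applied at a slightly higher level, $\Phi_n\ge\phi$ near the sphere for large $n$. By (4.1), this inequality holds throughout the ball. Then (B) gives $z(x)\ge\zeta+\alpha r$, a contradiction.

Iterate (4.2) from $x_0=x$ with radii $r_k=\min(\varepsilon,d(x_k)/2)$. Since $\alpha\sum r_k\le z(x)$, the resulting polygon converges to a boundary point. It satisfies (3.1) at its vertices. Letting $\varepsilon\to0$ and using path compactness shows that $z$ is drained.

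**Step 4:** *The sets $\Sigma_t$ have finite length.* Put $u_n:=(g-\Phi_n)^+$. Then $u_n\le|y_0^n-g|$ and $|\nabla u_n|\le|\nabla y_0^n|+C$. Therefore

$$\|u_n\|\to0,\qquad\limsup_n\int_Fu_n|\nabla u_n|\le\mu(F)\quad\text{for compact }F\subset\Omega.\tag{4.3}$$

Suppose that $D(x)>t>0$. Choose $\zeta>z(x)$ such that $g-\zeta>t$ on $\overline B_r(x)\subset\Omega$ for all small $r$. Fix $\rho\in(0,r)$. By (B), $\operatorname{ess\,inf}_{B_\rho(x)}\Phi_n<\zeta$ for large $n$.

By (4.1), for almost every $s\in(\rho,r)$ the absolutely continuous trace of $\Phi_n$ on $\partial B_s(x)$ takes a value below $\zeta$. Thus $u_n$ exceeds $t$ somewhere on this circle. The two arcs joining its maximum to its minimum give

$$\int_{\partial B_s}u_n|\nabla u_n|\ge\max_{\partial B_s}u_n^2-\min_{\partial B_s}u_n^2\ge t^2-\frac1{2\pi s}\int_{\partial B_s}u_n^2.$$

Integrate in $s$, apply (4.3), and let $\rho\to0$. This yields $\mu(\overline B_r(x))\ge t^2r$. By (F3), $\mathcal H^1(\{D>t\})<\infty$ for every $t>0$.

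**Step 5:** *The sharp constant.* Step 4 loses a factor of two, which we now recover. Fix $t>0$. By Lemma 1(b) and (F1), $\mathcal H^1$-almost every $x\in\{D>t\}$ lies in the interior of a rectifiable arc $\Gamma\subset\Sigma_{t'}$, for some $t'>t$, whose arclength parametrization has a unit derivative at $x$. Use orthonormal coordinates centered at $x$, with the first axis tangent to $\Gamma$.

Put $\zeta:=g(x)-(t+t')/2$. For small $r$ we have $t<g-\zeta<t'$ on $B_r\subset\Omega$. Hence

$$z<\zeta\ \text{ on }\Gamma\cap B_r,\qquad z>\zeta\ \text{ on }B_r\setminus\Sigma_t.$$

Fix $\theta\in(0,1)$. By (F2), choose $h$ strictly between $(1-\theta)r/2$ and $(1-\theta)r$ so that the lines $x_2=\pm h$ meet $\Sigma_t$ in finitely many points. For small $r$, the arc $\Gamma$ meets every segment $\{s\}\times(-h,h)$ with $|s|\le\theta r$.

Let $I\subset[-\theta r,\theta r]$ be a compact interval avoiding the abscissas of those finitely many points. By (A), $\Phi_n\ge\zeta$ near $I\times\{\pm h\}$ for large $n$. Let $H_n$ be the set of $s\in I$ for which the trace of $\Phi_n$ on $\{s\}\times(-h,h)$ is at least $\zeta$. If $s<s'$ belong to $H_n$, then (4.1) gives $\Phi_n\ge\zeta$ on $(s,s')\times(-h,h)$.

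It follows that $\operatorname{diam}H_n\to0$. Otherwise (B) would give $z\ge\zeta$ on a rectangle $I'\times(-h,h)$ with $I'\subset I$ open and nonempty, and every such rectangle meets $\Gamma$.

For almost every $s\in I\setminus H_n$, the function $u_n(s,\cdot)$ exceeds $t$ somewhere in $(-h,h)$. Take a smooth cutoff $0\le\chi(x_2)\le1$ equal to one on $[-h,h]$. On these lines,

$$t^2\le\frac12\int|\partial_2(\chi u_n^2)|\,dx_2\le\int\Big(\chi u_n|\nabla u_n|+\frac12|\chi'|u_n^2\Big)dx_2.$$

Integrate in $s$, apply (4.3), and shrink the support of $\chi$. We obtain $\mu(I\times[-h,h])\ge t^2|I|$. Summing over disjoint intervals gives $\mu(\overline B_r)\ge2\theta rt^2$.

Since $\theta$ is arbitrary, (F3) yields $\mu\ge t^2\mathcal H^1|_{\{D>t\}}$ for all $t>0$. Apply this on the sets $\{\theta^{k+1}<D\le\theta^k\}$, $k\in\mathbb Z$, and let $\theta\uparrow1$. △

## 5. Self-Cleaning Supports and the Optimal Value

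Next we turn a network into a support that retains no material at all.

**Theorem 3 (realization of networks).** *Let $z$ be feasible for $(\mathbb P_{\rm net})$, with $E(z)<m'<\infty$. For every sufficiently large $R$ there is a Lipschitz $y_0\in\mathcal A$ such that*

$$\|\nabla y_0\|\le R,\qquad\|y_0-g\|\le m'/R,$$

*and $y\equiv y_0$ is the unique solution of $\mathbf{QVI}(y_0)$.*

**Proof.** We widen the channels into grooves and then round their floors.

**Step 1:** *Grooves of width $\delta$.* With $c:=L+2\alpha$, define on $\mathbb R^2$

$$U(x):=\max_{x'}\,(D(x')+c\delta)e^{-|x-x'|/\delta},\qquad w:=g+c\delta-U.$$

The function $\log U$ is $\delta^{-1}$-Lipschitz. Since $D(x')\le|\lambda_0(x)|+c|x-x'|$ and $(1+r)e^{-r}\le1$, we have $D+c\delta\le U\le|\lambda_0|+c\delta$. Thus $w$ is Lipschitz, $g+\lambda_0\le w\le z$, and $w=0$ outside $\Omega$.

Let $x'$ be a maximizer for $x\in\Omega$. Along the segment from $x$ to $x'$, the function $U$ grows at Euclidean rate $U/\delta\ge c$. So $w$ falls at Euclidean rate at least $2\alpha$, and hence at $|\cdot|_q$-rate at least $\alpha$. At the endpoint, $w(x')=z(x')$.

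Follow this segment and then a path (3.1) for $z$, stopping at the first boundary point. This shows that $w$ is drained. In particular, $w>0$ in $\Omega$.

**Step 2:** *Their cost.* Put $\tau:=\delta^{3/4}$ and $\tilde U(x):=\max_{x'}(D(x')-\tau)^+e^{-|x-x'|/\delta}$. Then $U\le\tilde U+\tau+c\delta$, and

$$\tilde U(x)^2\le\int_0^\infty2t\,e^{-2\operatorname{dist}(x,\Sigma_{t+\tau})/\delta}\,dt.$$

By Lemma 1(b) and (F1), the $r$-neighborhood of $\Sigma_{t+\tau}$ has area at most $\mathcal H^1(\Sigma_t)(2r+\pi Lr^2/\tau)$. Integrating this bound against $\frac2\delta e^{-2r/\delta}dr$ and then against $2t\,dt$ gives

$$\|\tilde U\|^2\le\delta\Big(1+\frac{\pi L\delta}{2\tau}\Big)E(z).$$

Since $(\tau+c\delta)^2=o(\delta)$, we conclude that

$$\|U\|^2\le\delta\,(E(z)+o(1))\qquad(\delta\to0).\tag{5.1}$$

**Step 3:** *Rounding the floors.* Let $K\ge2\alpha$ be a Lipschitz constant of $w$. Using the Moreau envelope of $w^2$, put

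$$W(x):=\min_{x'}\big(w(x')^2+|x-x'|^2/\varepsilon\big)^{1/2},\qquad y_0:=(1+\varepsilon K^2)^{1/2}W.$$

The Cauchy–Schwarz inequality and $w(x)\le w(x')+K|x-x'|$ give

$$w\le y_0\le(1+\varepsilon K^2)^{1/2}w.$$

The function $W$ is $K$-Lipschitz. Since $w\le g\le Ld$ and $\lambda_1\ge\kappa d$, it follows that $y_0\in\mathcal A$ for small $\varepsilon$.

Let $W$ be differentiable at $x\in\Omega$, with minimizer $x'$. Then $W\nabla W=(x-x')/\varepsilon$ at $x$. If $x'\in\Omega$, vary it along a path (3.1) for $w$. Minimality gives

$$w(x')^2\le(w(x')-\alpha s)^2+(2s|x-x'|_p+s^2)/\varepsilon.$$

Letting $s\to0$ yields $\alpha w(x')\le W|\nabla W|_p$. This is trivially true if $x'\notin\Omega$. Therefore

$$W^2=w(x')^2+\varepsilon W^2|\nabla W|^2\le(\alpha^{-2}+2\varepsilon)\,W^2|\nabla W|_p^2.$$

Since $W(x)>0$ and $K^2\ge2\alpha^2$, we obtain

$$|\nabla y_0|_p\ge\alpha\quad\text{a.e. in }\Omega.\tag{5.2}$$

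Translating $x$ and $x'$ together shows that $|\nabla W(x)|\le L+U(x')/\delta$. Also $|x-x'|\le\sqrt\varepsilon\max w$. Hence

$$\limsup_{\varepsilon\to0}\|\nabla y_0\|\le L|\Omega|^{1/2}+\frac{\|U\|}{\delta},\qquad\lim_{\varepsilon\to0}\|y_0-g\|\le\|U\|.$$

Choose $\delta=m'/R^2$ and then $\varepsilon$ small. For large $R$, (5.1) gives both asserted norm bounds.

**Step 4:** *Nothing accumulates.* We claim that every $v\in H_0^1(\Omega)$ with $|\nabla v|_p\le|\nabla y_0|_p$ a.e. satisfies $v\le y_0$. Such a $v$ is Lipschitz. If the claim fails, then $\theta v-y_0$ has a positive maximum at some $x\in\Omega$ for some $\theta\in(0,1)$.

Among the limits of gradients of $y_0$ at points tending to $x$, choose $\xi$ with $|\xi|_p$ largest. By (5.2), $|\xi|_p\ge\alpha$. Since $W^2-|\cdot|^2/\varepsilon$ is concave and $W(x)>0$, the vector $\xi$ is a supergradient of $y_0$ at $x$. Choose $\nu$ with $|\nu|_q=1$ and $\xi\cdot\nu=|\xi|_p$. Then

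$$y_0(x-s\nu)\le y_0(x)-s|\xi|_p+o(s),\qquad v(x-s\nu)\ge v(x)-s|\xi|_p-o(s).$$

This contradicts maximality at $x$.

By (5.2), every member of every set $\mathcal K^p(y,y_0)$ therefore lies below $y_0$. So any solution equals $y_0$. Conversely, $y\equiv y_0$ is a solution because $f\ge0$. △

The two estimates combine into our main result.

**Theorem 4 (exact asymptotics and convergence of supports).** *In $[0,\infty]$ we have*

$$\lim_{R\to\infty}R^2V(R)=\frac\sigma2\,m^2.$$

*If $m<\infty$, then $(\mathbb P_{\rm net})$ has an optimal solution. Moreover, $m=0$ if and only if $g$ is drained.*

*Suppose that $0<m<\infty$. Let $R_n\to\infty$, and let feasible pairs satisfy $\|\nabla y_0^n\|\le R_n$ and $J(y_n,y_0^n)/V(R_n)\to1$. Then $\int_0^T\!\int_\Omega(y_n-y_0^n)=o(R_n^{-2})$. Along a subsequence,*

$$R_n^2(y_0^n-g)^2dx\rightharpoonup mD^2\mathcal H^1,\qquad R_n^{-2}|\nabla y_0^n|^2dx\rightharpoonup m^{-1}D^2\mathcal H^1,$$

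*where $D$ is the depth of an optimal solution of $(\mathbb P_{\rm net})$.*

**Proof.** Theorem 3 gives the upper bound. Conversely, consider feasible pairs with $\|\nabla y_0^n\|\le R_n\to\infty$ and $R_n^2J(y_n,y_0^n)\to\sigma\ell^2/2$, where $0\le\ell<\infty$. Theorem 2 and the Cauchy–Schwarz inequality give

$$m\le E(z)\le\mu(\overline\Omega)\le\ell.$$

This proves the lower bound. If $m<\infty$, we may take $\ell=m$. Then $z$ is optimal and $\mu=D^2\mathcal H^1$. The criterion for $m=0$ now follows from Lemma 1(b).

If $m>0$, put $a_n:=R_n|y_0^n-g|/m$ and $b_n:=|\nabla y_0^n|/R_n$. Their norms are at most $1+o(1)$, while $a_nb_n\,dx$ tends to the probability measure $\mu/m$. Hence $\|a_n-b_n\|\to0$, and both $a_n^2dx$ and $b_n^2dx$ tend to $\mu/m$.

This argument applies to every subsequence, so $\|a_n\|\to1$. The quadratic term thus accounts for the whole leading order of $J$. △

**Corollary (a barrier for discretized supports).** *Let $X_h\subset H_0^1(\Omega)$ be linear spaces on which $\|\nabla v\|\le C_1h^{-1}\|v\|$. Suppose they contain $g_h$ with $\|g_h-g\|=O(h)$ and $\|\nabla g_h\|=O(1)$. Then feasible pairs with $y_0^h\in X_h$ satisfy*

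$$\liminf_{h\to0}\frac{J(y_h,y_0^h)}h\ge\frac{\sigma m}{2C_1}.$$

**Proof.** We have $\|\nabla y_0^h\|\le C_1h^{-1}\|y_0^h-g\|+O(1)$. Along any sequence with $J=O(h)$, it follows that $\|y_0^h-g\|\,\|\nabla y_0^h\|\le2C_1J/(\sigma h)+o(1)$. Apply Theorem 2. △

When $0<m<\infty$, the value of $(\mathbb P)$ is zero. Finite element supports of any fixed degree on quasi-uniform meshes therefore approach it at best to first order, even if the state is computed exactly.

## 6. Drainage Density of Optimal Networks

The crater needs only one channel. Gently sloping ground needs channels at every scale, and we now determine their total length.

The upper bound trades length against small detours, in the spirit of shallow-light trees [11]. To pay for the detours we vary $\alpha$, following Struwe's monotonicity argument [16].

**Theorem 5 (the drainage density exponent is one).**

(i) *Let $\omega\subset\Omega$ be open, with $|\nabla g|_p\le\alpha-\beta$ a.e. in $\omega$ for some $\beta>0$. Every feasible $z$ satisfies*

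$$\liminf_{t\to0}\ t\,\mathcal H^1(\Sigma_t\cap\omega)\ge\frac{\beta|\omega|}{4\pi}.$$

*In particular, $\{D>0\}$ has infinite length in every nonempty open subset of $\omega$.*

(ii) *Let $\lambda_0\le-g$ and $\alpha_*>0$. For almost every $\alpha\in(0,\alpha_*)$, every optimal $z$ and every $\omega\Subset\Omega$ admit a constant $C$ with*

$$\mathcal H^1(\Sigma_t\cap\omega)\le C\,t^{-1}\log^4(1/t)\qquad(0<t<1/2).$$

**Proof.** **Step 1:** *The lower bound.* Let $\overline B_{2t/\beta}(x)\subset\omega$. Until it leaves this disc, a path (3.1) from $x$ satisfies $D(\gamma(s))\ge\beta s\ge\beta|\gamma(s)-x|$. It therefore crosses the annulus of radii $t/\beta$ and $2t/\beta$ within $\Sigma_t$. Hence

$$\mathcal H^1\big(\Sigma_t\cap\overline B_{2t/\beta}(x)\big)\ge t/\beta.$$

The integral of the left side over all such $x$ is at most $4\pi t^2\beta^{-2}\mathcal H^1(\Sigma_t\cap\omega)$. This proves (i).

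**Step 2:** *A sparse family of paths.* The value $m(\alpha)$ is nondecreasing, and it is finite on $(0,\alpha_*)$ by Theorem 1. Fix a point $\alpha$ of differentiability and an optimal $z$. Note that $\alpha d\le g\le Ld$.

For small $t,\delta>0$, put

$$\Lambda:=\alpha+\frac{L+\alpha}\alpha,\qquad N:=\lceil3\log_2(1/\delta)\rceil,\qquad\varepsilon:=(N+1)\Lambda\delta.$$

Assume that $\varepsilon\le t$, so that also $\delta\le t$. The constants below do not depend on $t$ or $\delta$.

For $Q\in\mathcal W_\delta$, let $a_Q:=g(x_Q)$. By (3.2), $\sum a_Q^2\le C\delta^{-2}$. Take a path (3.1) from $x_Q$, keep it at rest after it ends, and reparametrize it by the height $a=a_Q-\alpha s$. This gives an $\alpha^{-1}$-Lipschitz curve $\gamma_Q:[0,a_Q]\to\overline\Omega$ with

$$\gamma_Q(a_Q)=x_Q,\qquad\gamma_Q(0)\in\partial\Omega,\qquad z(\gamma_Q(a))\le a.$$

Its *shallow heights* form the closed set $S_Q:=\{a\mid|g(\gamma_Q(a))-a|\le ta\}$, which contains $a_Q$. A *piece* of $Q$ is a restriction of $\gamma_Q$ to an interval $[b,a_Q]$. Its *weight* is $\int_{S_Q\cap[b,a_Q]}a^2\,da$.

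Let $\mathcal F$ be a finite family of pieces. Define $b(Q,\mathcal F)$ as the largest $a\in S_Q$ such that $|\gamma_Q(a)-\gamma(a)|_q\le\delta a$ for some $\gamma\in\mathcal F$ defined at $a$. Set it to zero if there is no such $a$. Let $w(Q,\mathcal F)$ be the weight of the piece with $b=b(Q,\mathcal F)$. This weight is nonincreasing in $\mathcal F$, is at most $a_Q^3\le w_0:=(\max g)^3$, and vanishes if $\mathcal F$ contains a piece of $Q$.

Starting from $\mathcal F_0=\emptyset$, perform rounds $j=1,\dots,N$. Round $j$ begins with $\mathcal F=\mathcal F_{j-1}$. As long as some $Q$ has $w(Q,\mathcal F)>2^{-j}w_0$, select one and do the following:

1. Call the heights $a\in S_Q$ with $a>b(Q,\mathcal F)$ *free* for $Q$.
2. Add to $\mathcal F$ the piece of $Q$ with lower endpoint $b_Q:=b(Q,\mathcal F_{j-1})$.

Only finitely many squares have $a_Q^3>2^{-j}w_0$, and none is selected twice. So the round ends, with a finite family $\mathcal F_j$. In a final round $N+1$, give every remaining square the piece with $b_Q:=b(Q,\mathcal F_N)$.

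We claim that the weights $w_Q$ of the chosen pieces satisfy

$$\sum_Qw_Q\le Ct\delta^{-2}.\tag{6.1}$$

In the final round, $w_Q\le\min(w_0\delta^3,a_Q^3)\le C\delta a_Q^2$. These weights sum to at most $C/\delta\le Ct\delta^{-2}$.

In a round $j\le N$ we have $w_Q\le2^{1-j}w_0$. This is at most twice the integral of $a^2$ over the free heights of $Q$.

Let $n(a)$ count the squares for which $a$ is free. The corresponding points $\gamma_Q(a)$ are more than $\delta a$ apart in $|\cdot|_q$. The $|\cdot|_q$-balls of radius $\delta a/2$ about them are disjoint and lie in $\{|g-a|\le(1+L)ta\}$. For small $t$, Fubini's theorem gives

$$\int_0^\infty a^2n(a)\,da\le C\delta^{-2}\int_0^\infty\big|\{|g-a|\le(1+L)ta\}\big|\,da\le Ct\delta^{-2}\int_\Omega g.$$

This proves (6.1).

**Step 3:** *A competitor for the slope $\alpha':=(1-\varepsilon)\alpha$.* Put $\theta_j:=1-(N+2-j)\Lambda\delta$, so that $\theta_1=1-\varepsilon$ and $\theta_{N+1}=1-\Lambda\delta$. For a square $Q$ of round $j$, prescribe the following floors:

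- the floor $g-D_Q$ on $Q$, from Lemma 1(c);
- the floor $\theta_ja$ at $\gamma_Q(a)$, for $a\in[b_Q,a_Q]$;
- if $b_Q>0$, the floor $\theta_{j-1}b_Q$ on a *connector*.

The connector is a segment of $|\cdot|_q$-length at most $\delta b_Q$ from $\gamma_Q(b_Q)$ to the point of height $b_Q$ on a piece of an earlier round. On it, $|g-b_Q|\le(1+L)tb_Q$. In particular $g>0$ there, so the connector lies in $\Omega$.

Let $z'$ be the pointwise infimum of $g$ and all these floors. Each square contributes a u.s.c. depth bounded by $Ca_Q$, and the floors are nonnegative for small $t$. So $z'$ is a surface with $z'\le g$.

Start at one of the points $x$ of Lemma 1(c), and follow the level $g(x)-\alpha's$. Since $(L+\alpha)r_Q\le\Lambda\delta a_Q$, this level is at least $\theta_{N+1}a_Q$ on arrival at $x_Q$. It stays above the floor along a piece, because that floor falls at rate $\theta_j\alpha\ge\alpha'$. Along a connector it loses at most $\alpha\delta b_Q\le(\theta_j-\theta_{j-1})b_Q$, so it stays above the floors of both the connector and the next piece.

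Each connector lowers the round number, so the path reaches $\partial\Omega$. Lemma 1(a) gives $m(\alpha')\le E(z')$.

To estimate $E(z')$, let $A:=\{x\in\Omega\mid D\ge tg/2\}$. Consider a point $\gamma_Q(a)$ of a chosen piece with $a\notin S_Q$. There are two cases.

- If $g<(1-t)a$ at this point, then the floor lies above $g$ and has no effect.
- If $g>(1+t)a$, then $D\ge g-a\ge tg/2$. The point belongs to $A$, and the new depth is at most $D+\varepsilon g$.

On $A$ we have $(D+\varepsilon g)^2\le D^2+4\varepsilon Dg$. The remaining contributions are as follows.

- At shallow heights the depth is at most $2ta$. By (6.1), these cost at most $Ct^3\delta^{-2}$.
- The connectors cost at most $Ct^2\delta\sum a_Q^3\le Ct^2/\delta$.
- The functions $D_Q$ cost at most $C\sum r_Q^3\le C\delta$.

Since $\delta\le t$, we obtain

$$m(\alpha')\le\int_AD^2\,d\mathcal H^1+4\varepsilon\int_ADg\,d\mathcal H^1+Ct^3\delta^{-2}.$$

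Differentiability gives $m(\alpha)-m(\alpha')\le C\varepsilon$. Since $E(z)=m(\alpha)$,

$$\int_{\Omega\setminus A}D^2\,d\mathcal H^1\le C\varepsilon\Big(1+\int_ADg\,d\mathcal H^1\Big)+Ct^3\delta^{-2}.\tag{6.2}$$

**Step 4:** *Iteration over scales.* Put $A_k:=\{x\in\Omega\mid D\ge2^{-k}g\}$ and

$$P_k:=1+\int_{A_k}Dg\,d\mathcal H^1,\qquad I_k:=2^k\int_{\Omega\setminus A_k}D^2\,d\mathcal H^1.$$

These numbers are finite because $E(z)$ is, and $P_{k+1}\le P_k+2I_k$.

Apply (6.2) with $t=2^{1-k}$ and $\delta=\eta k^{-2}t$, where $\eta>0$ is fixed. For large $k$ we have $\varepsilon\le C\eta t/k\le t$, with $C$ independent of $\eta$. Hence

$$I_k\le C\eta k^{-1}P_k+C\eta^{-2}k^4.$$

Choose $\eta$ with $2C\eta\le1$. Then $P_{k+1}/(k+1)\le P_k/k+C'k^3$. So $P_k=O(k^5)$ and $I_k=O(k^4)$.

Since $\int_{A_{k+1}\setminus A_k}g^2\,d\mathcal H^1\le2^{k+2}I_k$, summation gives

$$\int_{A_k}g^2\,d\mathcal H^1=O(2^kk^4).$$

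Finally, $g$ is bounded away from zero on $\omega$, and $\Sigma_t\subset A_k$ whenever $2^{-k}\max g\le t$. This proves (ii). △

## 7. Concluding Remarks

When $0<m<\infty$, the best way to keep a support clean is, to leading order, to engrave an optimal drainage network into it. The network depends only on the reference surface, the excavation bound and the slope constraint. Over gently sloping ground it is dense and has infinite length, even for smooth data.

Three questions remain open here. We have not removed the logarithmic factor or the exceptional angles from Theorem 5(ii). We have not treated a smaller protected region or a source that vanishes on part of $\Omega$, where material may be stored or steered instead of drained. Finally, our results concern the continuum state equation. We do not identify the analogous limit for the finite-difference problems of [3].
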